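\documentclass{elsart}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\begin{frontmatter}

\title{On convergence of the posterior mean without testing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence of a Bayes estimator is usually deduced from that of the posterior distribution, which requires tests or entropy bounds as well as prior mass near the truth. We show that for the posterior mean a boundedness condition can replace the tests. For i.i.d.\ data, suppose that the true density is in the Kullback--Leibler support of the prior and that the divergence from it is bounded on the model. Then the Bayes density estimator is consistent in total variation, in probability, although the posterior may be inconsistent. No tempering or averaging over sample sizes is used.

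If $\epsilon_n$ is the prior mass rate, the Kullback--Leibler risk is $O(\epsilon_n)$ when the densities are bounded below by a multiple of the true one. The quadratic risk is $O(\epsilon_n)$ for priors with bounded support in the white noise model, and $O(\epsilon_n^{3/2})$ for arbitrary priors in fixed design Gaussian regression with known variance. Each of the three orders is attained by suitable priors. The boundedness conditions cannot be omitted: in white noise, a posterior can concentrate on the truth while its coefficientwise mean diverges.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The frequentist theory of nonparametric Bayesian methods was first developed for density estimation. Let $X^n=(X_1,\ldots,X_n)$ be a sample from a distribution $P_0$ with density $p_0$, and let $\Pi$ be a prior on a family of densities $p_\theta$. The posterior and its mean are
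\[
\Pi(d\theta|X^n)=\frac{\prod_{i=1}^np_\theta(X_i)\,\Pi(d\theta)}{\int\prod_{i=1}^np_\theta(X_i)\,\Pi(d\theta)},
\qquad
\hat p_n=\int p_\theta\,\Pi(d\theta|X^n).
\]
We write $\hat P_n$ for the distribution with density $\hat p_n$, $K$ for the Kullback--Leibler divergence, and $E$ for expectation under the truth. We say that $P_0$ is in the Kullback--Leibler support of $\Pi$ if $\Pi(K(P_0,P_\theta)\le\epsilon^2)>0$ for every $\epsilon>0$. We call $\epsilon_n$ a prior mass rate if
\begin{equation}\label{eqn:mass}
\Pi\bigl(\theta:K(P_0,P_\theta)\le\epsilon_n^2\bigr)\ge e^{-n\epsilon_n^2}.
\end{equation}

The general theorems on posterior convergence \citep{schwartz65,ghosal00,ghosal07} combine a condition of this kind with the existence of tests, usually obtained from an entropy bound. Some such second condition is needed. A prior can have $P_0$ in its Kullback--Leibler support and a posterior that is inconsistent in total variation \citep{bsw99}.

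There are two well-known ways to do without tests, and both change the procedure. One is to raise the likelihood to a power smaller than one \citep{walker01,zhang06,bhattacharya19}, as is also done in aggregation by exponential weights \citep{leung06,dalalyan08}. The other is to average the estimator over sample sizes. It rests on the relations
\begin{equation}\label{eqn:barron}
\begin{split}
H_n:=K\Bigl(P_0^n,\int P_\theta^n\,\Pi(d\theta)\Bigr)&=\sum_{m=0}^{n-1}EK(P_0,\hat P_m)\\
&\le n\epsilon^2-\log\Pi\bigl(K(P_0,P_\theta)\le\epsilon^2\bigr),
\end{split}
\end{equation}
valid for every $\epsilon>0$ \citep{barron87,barron99}. By (\ref{eqn:barron}), the risks of the Bayes estimator tend to zero in the Ces\`aro sense under the support condition. \citet{barron87} raised the question whether they tend to zero in the ordinary sense. \citet{grunwald11} posed the problem of deriving bounds on an individual risk from bounds on the cumulative risk.

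The relation between the posterior and its mean also arises in wavelet estimation. \citet{abramovich04} obtained rates over Besov balls for point estimators based on the prior of \citet{abramovich98}. \citet{lian07} obtained the same rates, up to a logarithm, for the posterior distribution. His proof verifies an entropy condition and a prior mass condition for the prior restricted to a Besov ball. He then returns to the posterior mean for priors restricted to a bounded set, and his discussion uses the principle that a posterior converges no faster than its mean. This principle has been justified for Gaussian priors \citep{agapiou21,giordano22}, and for bounded losses when the posterior tails are known to be small enough \citep[Section 5.1]{hoffmann15}. Much is now known about particular wavelet priors; see \citet{agapiou25} and the references there.

Here we ask what happens to the posterior mean of an arbitrary prior when the entropy condition is removed and only boundedness is kept. The posterior may then be inconsistent, but its mean still converges. The answer to Barron's question is positive when the densities in the model are bounded below by a multiple of $p_0$, and more generally when $\log^+(p_0/p_\theta)$ is uniformly integrable. In the first case the risk at the actual sample size is bounded by a multiple of the square root of the average risk. We prove a similar inequality in Gaussian models. We also show that the resulting rates are optimal over priors and that the boundedness conditions cannot be dropped. In particular, the principle mentioned above fails for general priors. We know of no earlier result that gives norm consistency of the unmodified Bayes estimator for every prior under such conditions.

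Section \ref{sec:mainresult} contains the results and their proofs, first the upper bounds and then the lower bounds. Section \ref{sec:discussion} discusses their scope.

\section{Main results}\label{sec:mainresult}

Consider first i.i.d.\ observations. The densities $p_0(x)$ and $p_\theta(x)$ are taken with respect to a $\sigma$-finite measure, and $p_\theta(x)$ is jointly measurable. Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $\chi^2(P,Q)=\int p^2/q-1$, so that $K\le\chi^2$. For $0<c\le1$ put
\[
\eta_n(c)=E\int P_0(p_\theta<cp_0)\,\Pi(d\theta|X^n).
\]
This measures the set on which a density drawn from the posterior is much smaller than $p_0$.

\begin{theorem}\label{maintheorem}
For every prior with $H_{n+1}<\infty$ and every $0<c\le1$,
\[
E\,d_{TV}(P_0,\hat P_n)^2\le\frac1c\sqrt{\frac{H_{n+1}}{2(n+1)}}+3\eta_n(c).
\]
If $p_\theta\ge cp_0$ for all $\theta$, then also
\[
EK(P_0,\hat P_n)\le E\chi^2(P_0,\hat P_n)\le\frac1c\sqrt{\frac{H_{n+1}}{2(n+1)}},
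\]
and under (\ref{eqn:mass}) the right side is at most $\epsilon_n/c$.
\end{theorem}

\textbf{Proof of Theorem \ref{maintheorem}.} Throughout the paper, $\mathbb E$ denotes expectation when the data come from the true distribution and the parameter is then drawn from the posterior. In this proof the data are $X^N$ with $N=n+1$. Define
\[
w_\theta(x)=\frac{p_0(x)}{p_\theta(x)}\quad\mbox{if }p_\theta(x)\ge cp_0(x)>0,\qquad w_\theta(x)=0\quad\mbox{otherwise}.
\]
We evaluate $\mathbb Ew_\theta(X_N)$ in two ways.

We have $0\le w_\theta\le1/c$ and $\int w_\theta\,dP_\theta\le1$. By Hoeffding's lemma, for every $\theta$ and $\lambda>0$,
\[
E_\theta\exp\Bigl\{\lambda\sum_{i=1}^Nw_\theta(X_i)\Bigr\}\le\exp\Bigl\{N\lambda+\frac{N\lambda^2}{8c^2}\Bigr\}.
\]
The posterior is symmetric in the observations, so $\mathbb Ew_\theta(X_i)$ does not depend on $i$. Lemma \ref{lemma:entropy} below therefore gives
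\begin{equation}\label{eqn:first}
\mathbb Ew_\theta(X_N)\le1+\inf_{\lambda>0}\Bigl\{\frac{\lambda}{8c^2}+\frac{H_N}{N\lambda}\Bigr\}=1+\frac1c\sqrt{\frac{H_N}{2N}}.
\end{equation}

The second evaluation is a version of the harmonic mean formula of leave-one-out cross-validation \citep{gelfand94}. On $\{p_0>0\}$ put $g=\hat p_n/p_0$ and $\sigma(x)=\Pi(p_\theta(x)<cp_0(x)|X^n)$. Since $H_N<\infty$, we have $g(X_N)>0$ almost surely. Bayes' rule gives $\Pi(d\theta|X^N)=p_\theta(X_N)\Pi(d\theta|X^n)/\hat p_n(X_N)$. The factor $p_\theta(X_N)$ cancels against the denominator of $w_\theta(X_N)$, and so
\begin{equation}\label{eqn:second}
\mathbb Ew_\theta(X_N)=E\int\frac{1-\sigma}{g}\,dP_0.
\end{equation}

If $p_\theta\ge cp_0$ for all $\theta$, then $\sigma=0$ and (\ref{eqn:second}) equals $1+E\chi^2(P_0,\hat P_n)$. This proves the second inequality. Under (\ref{eqn:mass}), relation (\ref{eqn:barron}) gives $H_{n+1}\le(2n+1)\epsilon_n^2$, which proves the last assertion.

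In general we use $(1-g)_+^2\le\min\{1,(1-g)^2/g\}$ and $\int g\,dP_0\le1$ to obtain
\begin{align*}
d_{TV}(P_0,\hat P_n)^2&=\Bigl(\int(1-g)_+\,dP_0\Bigr)^2\\
&\le\int(1-\sigma)\Bigl(\frac1g-2+g\Bigr)dP_0+\int\sigma\,dP_0\\
&\le\int\frac{1-\sigma}{g}\,dP_0-1+3\int\sigma\,dP_0.
\end{align*}
Since $E\int\sigma\,dP_0=\eta_n(c)$, the first inequality follows from (\ref{eqn:first}) and (\ref{eqn:second}). $\quad\Box$

The lemma used above holds in any dominated experiment.

\begin{lemma}\label{lemma:entropy}
Let $H<\infty$ be the Kullback--Leibler divergence from the true law of the data $X$ to their marginal law under the prior. If $\phi(\theta,X)$ is bounded below or $\mathbb E|\phi|<\infty$, then
\[
\mathbb E\phi\le H+\log\int E_\theta e^{\phi(\theta,X)}\,\Pi(d\theta).
\]
\end{lemma}

\textbf{Proof.} Compare the joint law of $(\theta,X)$ under $\mathbb E$ with the law in which $\theta\sim\Pi$ and $X$ is generated from $\theta$. They have the same conditional law of $\theta$ given $X$, so their divergence is that of the marginals of $X$, namely $H$. The claim is the Donsker--Varadhan inequality for this pair of laws. $\quad\Box$

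\begin{corollary}\label{cor:consistency}
Suppose that $P_0$ is in the Kullback--Leibler support of $\Pi$ and
\begin{equation}\label{eqn:condition}
\lim_{c\to0}\,\sup_\theta P_0(p_\theta<cp_0)=0.
\end{equation}
Condition (\ref{eqn:condition}) holds in particular if $\sup_\theta K(P_0,P_\theta)<\infty$. Then:

(i) $E\,d_{TV}(P_0,\hat P_n)\to0$.

(ii) $\sup_A\int(P_\theta(A)-P_0(A))^2\,\Pi(d\theta|X^n)\to0$ in outer probability, the supremum being over all measurable sets.

(iii) If the functions $\log^+(p_0/p_\theta)$ are uniformly $P_0$-integrable, then $EK(P_0,\hat P_n)\to0$.
\end{corollary}

\textbf{Proof.} Since $\int\log^+(p_0/p_\theta)\,dP_0\le K(P_0,P_\theta)+1$, a bounded divergence implies (\ref{eqn:condition}) by Markov's inequality. The support condition and (\ref{eqn:barron}) give $H_n=o(n)$. Letting $n\to\infty$ and then $c\to0$ in Theorem \ref{maintheorem} proves (i).

For (ii), let $Q=\int P_\theta^2\,\Pi(d\theta|X^n)$ be the predictive law of two further observations, and let $\varphi=1_A-P_0(A)$. The integral in (ii) equals $\int\varphi(x)\varphi(y)\,d(Q-P_0^2)$. The range of this integrand has length at most one. Conditioning on the first of the two observations, we bound the integral by
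\[
d_{TV}(P_0^2,Q)\le d_{TV}(P_0,\hat P_n)+E\bigl[d_{TV}(P_0,\hat P_{n+1})\,\big|\,X^n\bigr].
\]
This does not depend on $A$, and its expectation tends to zero by (i).

For (iii), we use $\log^+(1/g)\le(M+1)(1-g)_++(\log(1/g)-M)_+$, valid for $M>0$. The last term is convex in $g$. Hence
\[
K(P_0,\hat P_n)\le(M+1)\,d_{TV}(P_0,\hat P_n)+\sup_\theta\int\Bigl(\log\frac{p_0}{p_\theta}-M\Bigr)_+dP_0.
\]
Take expectations and let $n\to\infty$, then $M\to\infty$. $\quad\Box$

Remark: Schwartz's theorem gives the convergence in (ii) for each fixed $A$. Under (\ref{eqn:condition}) it holds uniformly, and so also for sets chosen after seeing the data. Theorem \ref{fixedtheorem} will show that the supremum cannot be moved inside the integral.

Condition (\ref{eqn:condition}) involves no smoothness or compactness. Consider, for example, binary regression with a random design and any prior on functions with values in $[c,1-c]$. The posterior mean is consistent in $L^2$ of the design distribution at every regression function in the $L^2$ support of the prior.

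\medskip
We turn to the white noise model $dX(t)=f(t)\,dt+n^{-1/2}dW(t)$, in which $n>0$ may be real. Expanding in an orthonormal basis, such as a wavelet basis enumerated by one index, gives
\begin{equation}\label{eqn:model}
X_i=\beta_i^0+z_i/\sqrt n,\qquad i=1,\ldots,d,
\end{equation}
with $d=\infty$, $\beta^0\in l_2$ and independent standard normal $z_i$. We also allow finite $d$. The regression model $Y_i=f(i/n)+z_i$, $i\le n$, is the case $d=n$, and the $l_2$ norm $\|\beta\|$ is then the empirical norm of $f$.

Let $\Pi$ be a prior on $l_2$ or $\mathbb R^d$, and let $\hat\beta$ be the posterior mean, taken coefficient by coefficient. Put
\[
R_n=E\|\hat\beta-\beta^0\|^2,\qquad S_n=E\int\|\beta-\beta^0\|^2\,\Pi(d\beta|X).
\]
These are the risks of the posterior mean and of a draw from the posterior. As before, $H_n$ is the divergence from the true law of the data to their marginal law. Jensen's inequality gives $H_n\le n\epsilon^2/2-\log\Pi(\|\beta-\beta^0\|\le\epsilon)$. So $H_n$ is always finite, and $H_n\le3n\epsilon^2/2$ under the prior mass condition
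\begin{equation}\label{eqn:gaussmass}
\Pi(\|\beta-\beta^0\|\le\epsilon)\ge e^{-n\epsilon^2}.
\end{equation}

\begin{theorem}\label{gausstheorem}
In the model (\ref{eqn:model}), every prior with $S_n<\infty$ satisfies
\[
R_n^2\le2S_nH_n/n.
\]
If $d<\infty$, then $S_n<\infty$ for every prior, and $S_n\le2R_n+2\sqrt{dH_n}/n$.
\end{theorem}

Remark: The rate $\sqrt{R_n}$ of the posterior mean is thus at most a constant times the geometric mean of the prior mass rate and the posterior rate $\sqrt{S_n}$. In particular, a prior with bounded support in $l_2$ has a consistent posterior mean at every point of its support.

\textbf{Proof of Theorem \ref{gausstheorem}.} By translation we take $\beta^0=0$. For $u>0$ and finite $k\le d$ let
\[
\phi=n\sum_{i\le k}\bigl\{u\beta_i(\beta_i-X_i)-u^2\beta_i^2/2\bigr\}.
\]
Then $E_\beta e^\phi=1$ for every $\beta$, so $\mathbb E\phi\le H_n$ by Lemma \ref{lemma:entropy}. Lemma \ref{lemma:stein} below evaluates the first term of $\phi$. Letting $k$ increase to $d$, we get $uR_n-u^2S_n/2\le H_n/n$. Optimizing over $u$ gives the first claim.

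Let $d<\infty$. When $X$ is generated from $\beta$, the variable $U=n\|X-\beta\|^2$ is $\chi^2_d$. Lemma \ref{lemma:entropy} with $\phi=U/4$ shows that $\mathbb EU<\infty$, and hence $S_n<\infty$. For $\lambda>0$ we have $E_\beta e^{-\lambda U}=(1+2\lambda)^{-d/2}\le e^{-\lambda d+\lambda^2d}$. The same lemma now gives
\[
d-\mathbb EU\le\inf_{\lambda>0}\{H_n/\lambda+\lambda d\}=2\sqrt{dH_n}.
\]
Finally, take expectations in $\|X\|^2=\|\beta\|^2-2\langle\beta,\beta-X\rangle+U/n$. By Lemma \ref{lemma:stein} this gives $d/n=S_n-2R_n+\mathbb EU/n$, and the second claim follows. $\quad\Box$

The next lemma is standard; see \citet{stein81} and, for its second part, \citet{verdu10}.

\begin{lemma}\label{lemma:stein}
Let $\beta^0=0$. If $S_n<\infty$, then $\mathbb E\beta_i(\beta_i-X_i)=E\hat\beta_i^2$ for each $i$. If the prior has bounded support in finitely many coordinates, then $H_m-H_n=\frac12\int_n^mR_t\,dt$.
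\end{lemma}

\textbf{Proof.} With the other observations fixed, $\hat\beta_i$ is a smooth function of $X_i$. Its derivative is $n\,\mathrm{Var}(\beta_i|X)$, which is integrable. Gaussian integration by parts gives $EX_i\hat\beta_i=E\,\mathrm{Var}(\beta_i|X)=\mathbb E\beta_i^2-E\hat\beta_i^2$, which is the first claim. For the second, differentiate
\[
H_t=-E\log\int\exp\bigl(\sqrt t\,\langle\beta,z\rangle-t\|\beta\|^2/2\bigr)\,\Pi(d\beta)
\]
under the integral signs. The derivative is $\frac12\sum_i\mathbb E\beta_i(\beta_i-X_i)=R_t/2$. $\quad\Box$

We can now determine, up to absolute constants, what the prior mass condition implies for the posterior mean. Let $\mathcal R(n,d,D,\epsilon)$ be the supremum of $R_n$ over all priors that satisfy (\ref{eqn:gaussmass}) and are supported on $\{\|\beta-\beta^0\|\le D\}$.

\begin{theorem}\label{exacttheorem}
Let $d,D\le\infty$, not both infinite, and suppose that $\sqrt{128/n}\le\epsilon\le\min\{D,\sqrt{d/n}\}$. Put $D_*=\min\{D,(\epsilon^2d/n)^{1/4}\}$. Then
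\[
\epsilon D_*/34\le\mathcal R(n,d,D,\epsilon)\le9\,\epsilon D_*.
\]
In particular, the worst risk is of order $\epsilon$ in white noise with $D=1$, and of order $\epsilon^{3/2}$ in regression with $D=\infty$.
\end{theorem}

Remark: Take the rate $\epsilon=n^{-s/(2s+1)}$ associated with smoothness $s$. The two orders are then $n^{-s/(2s+1)}$ and $n^{-3s/(4s+2)}$, while the minimax risk is $n^{-2s/(2s+1)}$.

\textbf{Proof of Theorem \ref{exacttheorem}.} By Theorem \ref{gausstheorem}, $R_n\le\epsilon\sqrt{3S_n}\le\sqrt3\,\epsilon D$. If $d<\infty$, put $\Lambda=(\epsilon^2d/n)^{1/4}\ge\epsilon$. Then $S_n\le2\epsilon\sqrt{3S_n}+\sqrt6\,\Lambda^2$, so $\sqrt{S_n}\le2\sqrt3\,\epsilon+6^{1/4}\Lambda$ and $R_n\le9\epsilon\Lambda$. This proves the upper bound.

For the lower bound take $\beta^0=0$. If $d=\infty$, we replace it by a finite value large enough to leave $D_*$ unchanged. If $D_*<17\epsilon$, a point mass at distance $\epsilon$ from $0$ has risk $\epsilon^2>\epsilon D_*/17$. So assume $D_*\ge17\epsilon$, and put $h=n\epsilon^2\ge128$.

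We construct a prior for which $H_t$ rises sharply over a short range of $t$. Here and below, $L_t$ is the likelihood ratio with respect to the truth at sample size $t$, and $Z_t(\mu)=\int L_t\,d\mu$ for a finite measure $\mu$. Thus $H_t=-E\log Z_t(\Pi)$.

Let $\nu$ be uniform on $\{-\rho/\sqrt d,\rho/\sqrt d\}^d$. Put $\tau^2=n\rho^2/d$ and $v=d\tau^4=n^2\rho^4/d$. Since $\log\cosh y\ge y^2/2-y^4/12$,
\[
\log Z_n(\nu)=\sum_{i=1}^d\Bigl\{\log\cosh(\tau z_i)-\frac{\tau^2}2\Bigr\}
\ge\frac{\tau^2}2\sum_{i=1}^d(z_i^2-1)-\frac{\tau^4}{12}\sum_{i=1}^dz_i^4.
\]
The negative part therefore satisfies
\begin{equation}\label{eqn:cube}
E(\log Z_n(\nu))_-\le\sqrt{v/2}+v/4.
\end{equation}
Take $\rho=D_*/2$, so that $v\le h/16$. Markov's inequality gives $P(Z_n(\nu)<e^{-h/2})\le(8h)^{-1/2}+1/32\le1/16$.

On the support of $\nu$ we have $EL_t^{1+u}=\exp\{t(u+u^2)\rho^2/2\}$. Lemma \ref{lemma:thinning} below thus applies with $I=V=D_*^2/8$ and $\kappa=1/2$. With $m=n(1+17\epsilon/D_*)\le2n$, it gives a probability measure $\nu'$ on that support such that
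\[
P\bigl(Z_n(\nu')<e^{-h/2}/4\bigr)\le1/8,\qquad EZ_m(\nu')^{1/2}\le e^{-h/2}.
\]
Let $\Pi=e^{-h}\delta_0+(1-e^{-h})\nu'$. Then $Z_n(\Pi)\ge e^{-h}$ always, and $Z_n(\Pi)\ge e^{-h/2}/8$ with probability at least $7/8$. Hence $H_n\le5h/8+\log8$. On the other hand, Jensen's inequality gives
\[
H_m\ge-2\log EZ_m(\Pi)^{1/2}\ge-2\log(2e^{-h/2})=h-\log4.
\]
So $H_m-H_n\ge h/4$. By Lemma \ref{lemma:stein} there is $t\in[n,m]$ with
\[
R_t\ge\frac{h}{2(m-n)}=\frac{\epsilon D_*}{34}.
\]
Dilate $\Pi$ by the factor $\sqrt{t/n}\in[1,\sqrt2]$. The new prior has risk $(t/n)R_t$ at sample size $n$. It still has mass $e^{-n\epsilon^2}$ at zero, and it is supported on the ball of radius $D$. $\quad\Box$

The following lemma replaces a prior by a random sample from it. The sample is large enough to imitate the prior at sample size $n$, but not much later. This is the random coding construction of \citet{han93}, and the transition it exploits is that of the random energy model \citep{derrida81}. The lemma applies to both of our models, with $t$ an integer in the i.i.d.\ case.

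\begin{lemma}\label{lemma:thinning}
Let $\nu$ be a finitely supported prior and $I,V>0$. Suppose that $EL_t(\theta)^{1+u}\le\exp\{t(uI+u^2V)\}$ for all $\theta$ in its support, all $t$ and all $|u|\le1/2$. Let $1\le h\le nV/4$ and $0<\kappa\le1/2$. Then there is a probability measure $\nu'$ on the support of $\nu$ such that
\begin{align*}
P\bigl(Z_n(\nu')<e^{-\kappa h}/4\bigr)&\le P\bigl(Z_n(\nu)<e^{-\kappa h}\bigr)+10e^{-h/2},\\
EZ_m(\nu')^{1/2}&\le e^{-h/2}\quad\mbox{for }\ n+6\sqrt{nVh}/I\le m\le2n.
\end{align*}
\end{lemma}

\textbf{Proof.} Put $u=\sqrt{h/(nV)}\le1/2$, $T=e^{nI+2h/u}$ and $N=\lceil Te^h\rceil$. Let $\nu'$ be the empirical measure of $N$ independent draws from $\nu$.

On the support of $\nu$ we have $EL_n1\{L_n>T\}\le T^{-u}EL_n^{1+u}\le e^{-h}$. Let $M=\int L_n1\{L_n\le T\}\,d\nu$. By Markov's inequality, $M\ge e^{-\kappa h}/2$ except with probability $P(Z_n(\nu)<e^{-\kappa h})+2e^{-h/2}$.

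Given the data, $\int L_n1\{L_n\le T\}\,d\nu'$ has mean $M$ and variance at most $TM/N$. When $M\ge e^{-\kappa h}/2$, it falls below $M/2$ with probability at most $4T/(NM)\le8e^{-h/2}$. The first inequality thus holds on average over $\nu'$, and hence for some realization.

For every realization, subadditivity of $y\mapsto y^{1-u}$ gives
\[
EZ_m(\nu')^{1-u}\le N^u\exp\{-muI+mu^2V\}.
\]
Here $u\log N\le nuI+3h$, $mu^2V\le2h$ and $(m-n)uI\ge6h$. The right side is therefore at most $e^{-h}$. Since $1/2\le1-u\le1$, Jensen's inequality gives the second claim. $\quad\Box$

Remark: The lower bound is not due only to rare events. Let $\epsilon\to0$ and $n\epsilon^3\to\infty$, and put $k=\lfloor n\epsilon^2/128\rfloor$. Take the prior constructed above for $\mathcal R(n,\infty,k^{-1/2},\sqrt{128/n})$, and form the product of $k$ copies on disjoint sets of coordinates. The product is supported on the unit ball and satisfies (\ref{eqn:gaussmass}). Its loss is a sum of $k$ independent terms in $[0,1/k]$, with total mean at least a multiple of $\epsilon$. Since $k\epsilon\to\infty$, Chebyshev's inequality shows that the loss exceeds a multiple of $\epsilon$ with probability tending to one.

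The priors in Theorem \ref{exacttheorem} depend on $n$. The order $\epsilon_n$ is also attained, along a subsequence, by a fixed prior, and the same holds for densities.

\begin{theorem}\label{fixedtheorem}
Let $\epsilon_n=n^{-a}$ with $0<a<1/2$.

(i) Let $p_0$ be uniform on $[0,1]$. There are a constant $C$ and a prior on densities with values in $[1/2,3/2]$ such that $\Pi(K(P_0,P)\le\epsilon_n^2)\ge e^{-Cn\epsilon_n^2}$ for all $n\ge1$, and
\[
\limsup_{n\to\infty}EK(P_0,\hat P_n)/\epsilon_n>0.
\]

(ii) In the white noise model let $\beta^0=0$, and let $b\ge0$. There are a constant $C$ and a prior on $l_2$ such that $\Pi(\|\beta\|\le\epsilon_n)\ge e^{-Cn\epsilon_n^2}$ for all $n\ge1$, and, with $n$ ranging over the reals,
\[
\limsup_{n\to\infty}R_n/(n^b\epsilon_n)>0.
\]
The prior is supported on the unit ball if $b=0$. It satisfies $\int\exp(\|\beta\|^\gamma)\,d\Pi<\infty$ for every $\gamma>0$ with $b\gamma<1-2a$.

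In both cases, the posterior mass of a fixed neighbourhood of the truth, in total variation or in $l_2$ respectively, tends to zero in probability along a subsequence.
\end{theorem}

Remark: Given $\gamma$, we can take $a<b$ so small that $b\gamma<1-2a$. The risk is then unbounded. So no moment condition of this form can replace boundedness of the support.

\textbf{Proof of Theorem \ref{fixedtheorem}.} We treat the two models together, with $b=0$ in (i). Let $h(t)=t\epsilon_t^2$ and $\psi=1_{[0,1/2)}-1_{[1/2,1)}$. For $k\ge0$, let $\vartheta_k$ be the density $1+\epsilon_{2^k}\psi/2$ in (i), and the sequence $(\epsilon_{2^k}/2,0,0,\ldots)$ in (ii). Put
\[
\mu_0=\sum_{k\ge0}e^{-h(2^k)}\delta_{\vartheta_k}.
\]
The prior will be the normalization of a finite measure larger than $\mu_0$. The atom with $n\le2^k<2n$ then gives the stated prior mass bound. In both models $EL_t(\vartheta_k)^{1/2}\le\exp(-t\epsilon_{2^k}^2/32)$. Treating $2^k\le n$ and $2^k>n$ separately, we get
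\begin{equation}\label{eqn:near}
EZ_m(\mu_0)^{1/2}\le e^{-h(n)/32}\sum_{k\ge0}e^{-h(2^k)/4},\qquad m\ge n.
\end{equation}

We add finitely many atoms at each stage, all at distance at least $1/4$ from the truth. Suppose that $\mu_{l-1}$ has been constructed. Let $n=n_l$ be a large integer and $h=h(n)$. The asymptotic notation below refers to $n\to\infty$ with $\mu_{l-1}$ fixed.

In (i), let $\nu$ be the law of the density $1+\frac12\sum_{i=0}^{d-1}s_i\psi(d\cdot{}-i)$, where the $s_i$ are independent uniform signs. On its support,
\[
t^{-1}\log EL_t^{1+u}=\log\frac{(3/2)^{1+u}+(1/2)^{1+u}}2.
\]
This function of $u$ vanishes at zero, has derivative $I=\frac34\log\frac32-\frac14\log2>0$ there, and has second derivative at most $(\log3)^2/4$. So we may take $V=1$ in Lemma \ref{lemma:thinning}. Moreover $Z_n(\nu)=1$ when the observations fall in different intervals $[i/d,(i+1)/d)$.

In (ii), let $\nu$ be the measure in (\ref{eqn:cube}) on the first $d$ coordinates, with $\rho=n^b$. Then $I=V=n^{2b}/2$.

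In either case we choose $d$ so large that $P(Z_n(\nu)<e^{-h/100})\le1/n$. Apply Lemma \ref{lemma:thinning} with $\kappa=1/100$ and set
\[
\mu_l=\mu_{l-1}+e^{-h/100}\nu',\qquad F_t=-E\log Z_t(\mu_l).
\]
With probability $1-o(1)$ we have $Z_n(\mu_l)\ge e^{-h/50}/4$. For $n\le2^k<2n$ we always have $-\log Z_n(\mu_l)\le2h+|\log L_n(\vartheta_k)|$, and the right side has $L^2$ norm $O(h)$. The Cauchy--Schwarz inequality gives $F_n\le h/50+o(h)$.

Let $m=n+6\sqrt{nVh}/I$, rounded up in (i). Then $m-n=O(n^{1-b}\epsilon_n)$, so $m\le2n$. Each of the finitely many atoms added earlier has $EL_m^{1/2}$ exponentially small in $n$. Together with (\ref{eqn:near}) and Lemma \ref{lemma:thinning}, this gives $EZ_m(\mu_l)^{1/2}=O(e^{-h/32})$. Hence $F_m\ge h/16-O(1)$, and
\[
F_m-F_n\ge h/30
\]
for large $n$. Normalizing $\mu_l$ does not change this difference. By the identity in (\ref{eqn:barron}) for (i), and by Lemma \ref{lemma:stein} for (ii), the risk under $\mu_l$ at some $t_l\in[n,2n]$ is at least $c_1n^b\epsilon_n$. The constant $c_1>0$ does not depend on $l$.

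It remains to check that later stages preserve this bound. Fix $t_l$ and add to $\mu_l$ a measure whose total mass, and in (ii) also whose first moment, tends to zero. The numerator and denominator of the Bayes estimator then converge in mean, so the estimator converges in probability. By Fatou's lemma, all sufficiently small additions leave at least half of the risk at $t_l$. Since $(1+n^b)e^{-h(n)/100}\to0$, we can let $n_l$ grow so fast that this applies to the sum of all later additions, for every $l$. The normalization of $\lim_l\mu_l$ is the required prior. Its moment property follows from $\sum_l\exp(n_l^{b\gamma}-n_l^{1-2a}/100)<\infty$.

Finally, at $n=n_l$, inequality (\ref{eqn:near}) gives $Z_n(\mu_0)\le e^{-h/32}$ with probability tending to one. The posterior mass of $\{\vartheta_k:k\ge0\}$ is therefore at most $4e^{h/50-h/32}\to0$ with probability tending to one. All other atoms are at distance at least $1/4$ from the truth. $\quad\Box$

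Without the boundedness conditions the posterior mean can be inconsistent even in probability. In white noise this can happen while the posterior concentrates on the true parameter itself.

\begin{theorem}\label{countertheorem}
(i) There is a prior on densities on $[0,1]$ bounded by $2$, with the uniform distribution $P_0$ in its Kullback--Leibler support, such that
\[
\limsup_{n\to\infty}P\bigl(d_{TV}(P_0,\hat P_n)>1/3\bigr)\ge1/e.
\]

(ii) In the white noise model with $\beta^0=0$, there is a prior on $l_2$ with $\Pi(\{0\})\ge1/2$ and $R_n<\infty$ for each integer $n$, such that, as $n\to\infty$ through the integers,
\[
\Pi(\{0\}|X)\to1\quad\mbox{and}\quad\|\hat\beta\|\to\infty\quad\mbox{in probability}.
\]
\end{theorem}

\textbf{Proof.} We use the following fact in both parts. If a finite measure $\mu$ is carried by countably many points different from the truth, then $Z_n(\mu)\to0$ in probability. Indeed, each likelihood ratio tends to zero in probability and has mean at most one.

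(i) Let $\varrho_1,\varrho_2,\ldots$ be the Rademacher functions, and let $\nu_l$ be uniform on $\{1+\varrho_i:i\le2^{n_l}\}$. With $\mu_0$ from the preceding proof, take $\Pi$ proportional to $\mu_0+\sum_l\nu_l/l!$. Choose increasing $n_l$ so that $\mu_0$ and the components before $\nu_l$ contribute at most $1/(l+1)!$ to $Z_{n_l}$, with probability at least $1-1/l$. The components after $\nu_l$ contribute $o(1/l!)$ in mean.

At $n=n_l$, each density $1+\varrho_i$ has likelihood $2^n$ with probability $2^{-n}$ and zero otherwise, independently over $i$. Exactly one of the first $2^n$ has nonzero likelihood with probability $(1-2^{-n})^{2^n-1}\ge1/e$. On this event it contributes $1/l!$ to $Z_n$ through $\nu_l$. So with probability at least $1/e-o(1)$, a single density $1+\varrho_i$ has posterior mass $1-o(1)$. Its total variation distance from $p_0$ is $1/2$.

(ii) We use sparse product priors at the detection boundary of \citet{ingster97}. Let $\bar\Phi$ be the standard normal tail function. For $l\ge1$ put
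\[
b_l=e^{2l^2},\qquad r_l=\sqrt l\,b_l,\qquad q_l=e^{-r_l^2},\qquad N_l=\lceil l/\bar\Phi(3r_l/2)\rceil.
\]
Take disjoint sets $J_l$ of $N_l$ coordinates. Under $\Pi_l$, the coordinates in $J_l$ are independent, equal to $b_l$ with probability $q_l$ and to zero otherwise, and all other coordinates are zero. Let $\Pi=\frac12\delta_0+\sum_l2^{-l-1}\Pi_l$. The fact above gives $\Pi(\{0\}|X)\to1$.

For $i\in J_l$ let $\ell_i=\exp(\sqrt n\,b_lz_i-nb_l^2/2)$. Then
\begin{equation}\label{eqn:coordinate}
\hat\beta_i=\frac{2^{-l-1}Z_n(\Pi_l)}{Z_n(\Pi)}\,b_l\omega_i,\qquad
\omega_i=\frac{q_l\ell_i}{1-q_l+q_l\ell_i}.
\end{equation}
We have $\omega_i^2\le(2q_l\ell_i)^{3/2}$ and $E\ell_i^{3/2}=e^{3nb_l^2/8}$. The normal tail bounds give $N_l\le Clr_le^{9r_l^2/8}$, where $C$ denotes an absolute constant. For $l\ge n+1$ it follows that $E\sum_{i\in J_l}\hat\beta_i^2\le Clr_lb_l^2e^{-3b_l^2/8}$. This is summable in $l$, so $R_n<\infty$.

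Now let $l=n$, $r=r_l$ and $q=q_l$. If $z_i\ge3r/2$, then $q\ell_i\ge1$ and $\omega_i\ge1/2$. With probability at least $1-e^{-l}$ this happens for some $i\in J_l$.

To bound $Z_n(\Pi_l)$ from below, write it as $\prod_{i\in J_l}(1+y_i)$, where $y_i=q(\ell_i-1)\ge-1/2$ has mean zero. We bound $y_i-\log(1+y_i)$ by $q\ell_i$ when $z_i\ge3r/2$, and by $y_i^2\le q^2(\ell_i^2+1)$ otherwise. This gives
\[
-E\log(1+y_i)\le2q\bar\Phi(r/2)+q^2\le C\bar\Phi(3r/2).
\]
Hence $-E\log Z_n(\Pi_l)\le Cl$. Since $EZ_n(\Pi_l)=1$, also $E(\log Z_n(\Pi_l))_-\le Cl+1$.

By Markov's inequality, $Z_n(\Pi_l)\ge e^{-l^2}$ and $Z_n(\Pi)\le l$ with probability $1-O(1/l)$. Then (\ref{eqn:coordinate}) shows that, with probability tending to one,
\[
\|\hat\beta\|\ge2^{-l-2}e^{l^2}/l\to\infty.\qquad\Box
\]

\section{Discussion}\label{sec:discussion}

Under the boundedness conditions above, the Kullback--Leibler support condition gives consistency of the posterior mean, and a prior mass rate gives a rate for its risk. Some further condition, such as an entropy bound, is still needed for the posterior itself and for the full order $\epsilon_n^2$ of the risk. Our lower bounds concern the worst prior, and the priors attaining them are tuned to particular sample sizes. They say nothing against the priors in common use. In particular, Theorem \ref{countertheorem}(ii) uses a mixture of product priors, while \citet{lian07} applies his principle to a single product prior.

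Theorem \ref{maintheorem} also covers some misspecified models. Suppose that a density $p^*$ is positive $P_0$-almost everywhere and satisfies $\int(p_\theta/p^*)\,dP_0\le1$ for all $\theta$, as the Kullback--Leibler projection of $p_0$ on a convex model does. The functions $p_0p_\theta/p^*$ become densities when their missing mass is placed on an additional point, and they give the same posterior. If $p_\theta\ge cp^*$ and (\ref{eqn:mass}) holds with $\int\log(p^*/p_\theta)\,dP_0$ in place of $K(P_0,P_\theta)$, we obtain $E\int\log(p^*/\hat p_n)\,dP_0\le\epsilon_n/c$.

Several questions remain. Condition (\ref{eqn:condition}) cannot be omitted, but it is not necessary for every model, and we have not characterized the models in which the support condition suffices. Our convergence statements are in mean and in probability, not almost sure. For bounded priors in white noise, we have shown that the order $\epsilon_n$ is sharp in probability only when $n\epsilon_n^3\to\infty$; for faster prior mass rates the typical loss may be smaller than the risk. Finally, the proof of Theorem \ref{maintheorem} uses the symmetry of the posterior in the observations, so dependent data would need a different argument.

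\end{document}
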